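# What does EF-Feddr converge to? Partial participation makes error feedback act as independent rounding

Claude

*Autonomous unpublished manuscript*

**Introduction:** EF-Feddr applies a proximal operator to the average of error-compensated client messages. Error feedback makes these messages correct on average over time, but the proximal operator is nonlinear and sees one round at a time. We ask what the method converges to.

**Methods:** A client's error accumulator advances only when that client is sampled. We show that these random participation counts decouple the compression errors of different clients. The compressor may be biased and needs only an arbitrarily small random jitter of its input.

**Results:** Suppose that $n$ of $N$ clients are sampled, $n<N$, and the relaxation parameter is small. For non-convex losses and an absolute compressor with error $\nu$, the compression error floor has order $\nu^2/n$, and this is sharp. For $n=N$, the floor can have order $\nu^2$. For strongly convex losses, separable regularizers, and sign or threshold messages, we identify the limit exactly as the fixed point associated with independent stochastic rounding.

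**Discussion:** Leaving out one client per round can reduce the floor by a factor of order $n$. The remaining bias changes the regularizer. Sign messages replace the proximal operator by its Bernstein polynomial, and sparse threshold messages turn the lasso into ridge regression.

**KEYWORDS:** Bernstein polynomial, composite optimization, Douglas–Rachford splitting, error feedback, federated learning, partial participation

## 1 Introduction

Federated learning (FL) with a sparsity penalty or a constraint leads to the composite problem

$$\min_{x\in\mathbb R^d}F(x)=f(x)+g(x),\qquad f=\frac1N\sum_{i=1}^Nf_i,\tag{1}$$

where client $i$ holds a smooth loss $f_i$ and $g$ is proper, closed, and convex. Xue and Wang (2026) proposed EF-Feddr for this problem. Each sampled client takes a relaxed Douglas–Rachford (DR) step and compresses its reflected model with error feedback (EF). The server averages the current messages and applies $\operatorname{prox}_{\gamma g}$.

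Because the compressed vector is a model, its compression error persists as training settles. Because the server keeps no state, errors from different rounds cannot cancel before reaching the proximal operator. The outcome therefore depends on how the errors of different clients combine within a round. EF has no explicit control over this, and clients with similar data can make the same error at the same time.

The existing analysis does not settle the matter. Theorem 1 of Xue and Wang (2026) contains a term $M_4\nu^2/K$, where $K$ is the number of rounds. Since $M_4$ is proportional to $K$, this term is an error floor. As printed, it could be reduced to order $\nu^2/n$ by shrinking a free parameter $\varepsilon_1$, but the proof does not support this. Dropping the first term of their Equation 21 requires $\varepsilon_1>2$, and the factor $1/n$ in their Equation 29 multiplies a sum of $n$ terms. Proposition 1(c) below shows that, under their hypotheses, the floor need not decrease with $n$.

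This study makes three contributions:

- We prove a floor of order $\nu^2/n$ under partial participation for jittered absolute compressors, including Top-$k$ on bounded inputs (Theorem 1). Neither unbiased compression nor gradient noise is needed.
- We determine the limit for sign and threshold messages (Theorem 2) and the regularizer that it represents (Corollaries 1 and 2).
- We show that the order $\nu^2/n$ is attained, and that the bound fails if either partial participation or the continuity supplied by the jitter is removed (Proposition 1).

## 2 Related work

### 2.1 Operator splitting methods

FedDR (Tran-Dinh et al., 2021) solves Equation 1 without compression, and its server retains the contributions of inactive clients. Our descent estimate adapts its analysis and uses the DR envelope (Themelis and Patrinos, 2020). Eco-FedSplit (Khirirat et al., 2022) combines splitting with error-compensated compression for problems without a regularizer, where aggregation is linear.

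### 2.2 Communication-efficient FL

Independent unbiased compressors give a $1/n$ variance reduction. Chraibi et al. (2019) study such compressors for model iterates, and Condat et al. (2022) exploit compressor independence within EF. Classical dithering removes quantization bias using noise as wide as a quantization cell (Gray and Stockham, 1993). In these settings the gain comes from the compressor's own randomness. Here it comes from client sampling. Yuan et al. (2021) observed that averaging sparse models destroys sparsity; we compute the penalty that results in EF-Feddr.

### 2.3 Error feedback

EF for distributed training goes back to Seide et al. (2014). Gao et al. (2025) explain why its usual analysis fails for composite objectives and obtain convergence through dual averaging. Qiu et al. (2026) use control variates. Both change the algorithm and give the server a state. Berg Thomsen et al. (2026) exhibit cycles of EF under heterogeneity, and Li and Li (2023) bound the slowdown caused by stale accumulators under partial participation.

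The closest exact bias calculation we know is by Moayedikia (2026), for decayed EF with noisy gradients, linear aggregation, and full participation. It also uses an accumulator with frozen input and a small randomization to exclude ties. Freezing is standard in stochastic approximation (Kushner and Yin, 2003), and the idea that randomness desynchronizes a population of integrating encoders appears in Knight (1972). To our knowledge, decoupling by client sampling and the resulting limits are new.

## 3 Compressed FL with a proximal server

### 3.1 Problem formulation

Write $P=\operatorname{prox}_{\gamma g}$ and $p=n/N$. Stationarity is measured by

$$\mathcal G_\gamma(x)=\gamma^{-1}\big(x-P(x-\gamma\nabla f(x))\big).$$

For a tuple $u=(u_1,\dots,u_N)$, let $\bar u$ be its mean and $\|u\|_N^2=\frac1N\sum_i\|u_i\|^2$, with inner product $\langle\cdot,\cdot\rangle_N$. A single vector is identified with the constant tuple. The symbol $\lesssim$ hides an absolute constant.

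### 3.2 Compressors

**Definition 1.** Let $\mathcal V\subseteq\mathbb R^d$ be closed and convex. A random map $C$ is a *$(\nu,\kappa)$-compressor on $\mathcal V$* if the following hold.

1. There is a set $\mathcal E$ with $0\in\mathcal E\subseteq\{e:\|e\|\le\nu\}$ such that $e+v-C(e+v)\in\mathcal E$ almost surely for all $e\in\mathcal E$ and $v\in\mathcal V$.
2. The laws of $C(u)$ and $C(u')$ are within total variation distance $\kappa\|u-u'\|$.

Given any measurable map $Q$, its *jittered version* is

$$C(u)=Q(u+\sigma U),\qquad U\text{ uniform on }[-1,1]^d.$$

It satisfies condition 2 with $\kappa=\sqrt d/(2\sigma)$. Condition 1 holds in the following cases.

- **Absolute compressors.** If $\|Q(u)-u\|\le\nu_0$ everywhere, take $\mathcal V=\mathbb R^d$ and $\nu=\nu_0+\sigma\sqrt d$.
- **Top-$k$.** If $\|Q(u)-u\|\le\chi\|u\|$ with $\chi<1$, and $\mathcal V$ is the ball of radius $\Lambda$, take $\nu=(\Lambda+2\sigma\sqrt d)/(1-\chi)$.
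- **Sign and threshold messages.** Apply coordinatewise either $Q(t)=\tau\operatorname{sign}(t)$ or the threshold rule $Q(t)=\tau\operatorname{sign}(t)\mathbf 1\{|t|\ge\tau\}$ of Strom (2015). Take $\mathcal V=[-\tau,\tau]^d$ and $\mathcal E=[-\tau-\sigma,\tau+\sigma]^d$.

### 3.3 EF-Feddr algorithm

Let $\Pi$ be the projection onto $\mathcal V$. It enforces the input bound that some compressors need and is the identity when $\mathcal V=\mathbb R^d$. We use exact local proximal steps and an initialization consistent with them.

**Algorithm 1.** Choose $x^0\in\operatorname{dom}g$. Set $z_i^0=x^0$, $y_i^0=x^0+\gamma\nabla f_i(x^0)$, $v_i^0=\Pi(2z_i^0-y_i^0)$, and $e_i^0=0$. In round $k$, draw a uniform $n$-element set $S_k\subseteq[N]$ independently of the past. Each $i\in S_k$ computes

$$\begin{aligned}
y_i^{k+1}&=y_i^k+\lambda(x^k-z_i^k),& z_i^{k+1}&=\operatorname{prox}_{\gamma f_i}(y_i^{k+1}),\\
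v_i^{k+1}&=\Pi(2z_i^{k+1}-y_i^{k+1}),& c_i^{k+1}&=C(e_i^k+v_i^{k+1}),\\
e_i^{k+1}&=e_i^k+v_i^{k+1}-c_i^{k+1}.
\end{aligned}$$

Every call to $C$ uses fresh randomness. The other clients keep their variables. The server sets

$$x^{k+1}=P\Big(\frac1n\sum_{i\in S_k}c_i^{k+1}\Big).$$

## 4 Theoretical results

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, $\gamma L\le1/4$, $0<\lambda\le1/2$, and $C$ is a $(\nu,\kappa)$-compressor on $\mathcal V$.

**Assumption 2.** The gap $\Delta=F(x^0)-\inf F$ is finite, and $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$. Moreover, $2z_i^k-y_i^k\in\mathcal V$ throughout the run.

**Assumption 3.** Each $f_i$ is $\mu$-strongly convex, $g(x)=\sum_jg_j(x_j)$, and $C$ is the jittered sign or threshold compressor with $0<\sigma<\tau/2$.

Assumption 1 and $n<N$ hold throughout this section. Theorem 1 adds Assumption 2, whereas Theorem 2 adds Assumption 3.

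Put $r_i^k=x^k-z_i^k$. The identity $y_i^k=z_i^k+\gamma\nabla f_i(z_i^k)$ gives, for $i\in S_k$,

$$\|z_i^{k+1}-z_i^k\|\ge\tfrac45\lambda\|r_i^k\|,\qquad \|v_i^{k+1}-v_i^k\|\le\tfrac54\|z_i^{k+1}-z_i^k\|\le2\lambda\|r_i^k\|.\tag{2}$$

It also gives $\gamma\|\nabla f_i(z_i^k)\|\le\frac13\|y_i^k\|+\frac43\gamma\|\nabla f_i(0)\|$, and hence

$$\|y_i^{k+1}\|\le(1-\tfrac23\lambda)\|y_i^k\|+\lambda\big(\|x^k\|+\tfrac43\gamma\|\nabla f_i(0)\|\big).\tag{3}$$

Thus bounded server iterates imply bounded local variables, uniformly in $\lambda$. In particular, the last part of Assumption 2 holds if $\operatorname{dom}g$ is bounded and $\mathcal V$ is large enough.

### 4.1 Decoupling of the clients

Set $q=\frac{2n(N-n)}{N(N-1)}\ge2p(1-p)$. For a function $\pi$ on an integer lattice, write $D_i\pi(m)=\pi(m)-\pi(m-\mathbf 1_i)$, where $\mathbf 1_i$ is the $i$-th unit vector. The first lemma uses the classical device of extracting fair coins from a lattice sum (see Barbour and Xia, 1999).

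**Lemma 1.** Let $A\subsetneq[N]$, and let $\pi_T$ be the joint law of the participation counts of the clients in $A$ over $T\ge1$ rounds. For $i,j\in A$,

$$\|D_i\pi_T\|_1\le\frac2{\sqrt{q(T+1)}},\qquad\|D_iD_j\pi_T\|_1\le\frac8{qT}.$$

*Proof.* Choose $i'\notin A$ and condition on the participation of all clients other than $i,i'$. This determines the number $Y$ of rounds containing exactly one of these two clients. The count of $i$ is then a constant plus a $\operatorname{Bin}(Y,1/2)$ variable, and the other counts in $A$ are fixed.

This binomial law is unimodal with largest mass at most $(Y+1)^{-1/2}$. Its first difference therefore has $\ell^1$ norm at most $2(Y+1)^{-1/2}$. Since $Y\sim\operatorname{Bin}(T,q)$, we have $\mathbb E(Y+1)^{-1}\le1/(q(T+1))$. Jensen's inequality gives the first bound, which also holds for $T=0$. The second follows from

$$D_iD_j\pi_T=(D_i\pi_{\lfloor T/2\rfloor})*(D_j\pi_{\lceil T/2\rceil}).\qquad\square$$

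The clients also interact through the server, so we compare them with clients whose inputs are frozen. Fix $k\ge T$, let $l=k-T$, and let $\mathbb E_l$ denote expectation given the history up to $x^l$. Define the *frozen chains*

$$\tilde e_i(0)=e_i^l,\quad \tilde c_i(m)=C(\tilde e_i(m)+v_i^l),\quad \tilde e_i(m+1)=\tilde e_i(m)+v_i^l-\tilde c_i(m).\tag{4}$$

Given that history, they are taken independent of $S_l,\dots,S_k$. Let $M_i$ count the participations of client $i$ in rounds $l,\dots,k-1$.

**Lemma 2.** The frozen chains can be coupled with Algorithm 1 so that

$$\mathbb E_l\frac1n\sum_{i\in S_k}\mathbf 1\{c_i^{k+1}\ne\tilde c_i(M_i)\}\le\kappa\delta_k,\qquad\mathbb E_l\frac1n\sum_{i\in S_k}\|v_i^{k+1}-v_i^l\|\le\delta_k.$$

Here $\delta_k=2\lambda\sum_{t=0}^T\omega_t\,\mathbb E_l\|r^{k-t}\|_N$, where $\omega_t\ge0$ depends only on $p,t$ and $\sum_{t=0}^T\omega_t\le(1+pT)^3$.

*Proof.* Whenever a client is sampled, draw its true message and its next frozen message from a maximal coupling, independently across clients. After round $k$, extend the frozen chains by fresh draws. Each frozen message has the conditional law in Equation 4 regardless of the sampled sets, so both systems have the required laws.

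Let $I_i^a=\mathbf 1\{i\in S_a\}$. If the two message sequences of client $i$ agree before round $b$ and $i\in S_b$, then the compressor arguments in round $b$ differ by $\sum_{a=l}^bI_i^a(v_i^{a+1}-v_i^l)$. Equation 2 gives

$$\|v_i^{a+1}-v_i^l\|\le2\lambda\sum_{s=l}^aI_i^s\|r_i^s\|.$$

Summing over the round $b$ of the first disagreement bounds the first expectation by

$$\frac{2\kappa\lambda}n\sum_{i=1}^N\ \sum_{l\le s\le a\le b\le k}\mathbb E_l\big[I_i^sI_i^aI_i^bI_i^k\|r_i^s\|\big].$$

The vector $r_i^s$ is determined before $S_s$ is drawn, so the indicators contribute $p^{\#\{s,a,b,k\}}$. The first bound follows with

$$\omega_t=\sum_{\substack{t_1+t_2+t_3=t\\t_1,t_2,t_3\ge0}}p^{\#\{j:\,t_j>0\}}.$$

Letting each $t_j$ range over $0,\dots,T$ bounds the sum of these weights. The terms with $a=b=k$, without the factor $\kappa$, give the second bound. $\square$

**Lemma 3.** The aggregate compression error $\xi^k=\frac1n\sum_{i\in S_k}(c_i^{k+1}-v_i^{k+1})$ satisfies $\|\xi^k\|\le2\nu$. For $k\ge T$,

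$$\mathbb E\|\xi^k\|^2\le\frac{4\nu^2}n+\frac{8\nu^2}{qT}+4\nu(1+4\kappa\nu)\,\mathbb E\delta_k.\tag{5}$$

*Proof.* Each summand of $\xi^k$ equals $e_i^k-e_i^{k+1}$, which gives the first claim. Let $\tilde\xi$ be the average over $S_k$ of

$$\epsilon_i=\tilde c_i(M_i)-v_i^l=\tilde e_i(M_i)-\tilde e_i(M_i+1).$$

Condition on the history up to $x^l$, the frozen chains, and $S_k=A$. The counts $(M_i)_{i\in A}$ still have law $\pi_T$. For distinct $i,j\in A$, two summations by parts and Lemma 1 give

$$\mathbb E\langle\epsilon_i,\epsilon_j\rangle=\sum_mD_iD_j\pi_T(m)\,\langle\tilde e_i(m_i),\tilde e_j(m_j)\rangle\le\frac{8\nu^2}{qT}.$$

The diagonal terms contribute at most $4\nu^2/n$ to $\mathbb E\|\tilde\xi\|^2$.

Finally, $\|\xi^k\|^2\le\|\tilde\xi\|^2+4\nu\|\xi^k-\tilde\xi\|$. Corresponding summands differ in norm by $\|v_i^{k+1}-v_i^l\|$ when the messages agree, and by at most $4\nu$ otherwise. Lemma 2 completes the proof. $\square$

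### 4.2 The error floor

Let $R$, $\Xi$, and $G$ be the averages over $0\le k<K$ of $\mathbb E\|r^k\|_N^2$, $\mathbb E\|\xi^k\|^2$, and $\mathbb E\|\mathcal G_\gamma(x^k)\|^2$, respectively.

**Lemma 4.** Under Assumption 2, if $\lambda\le1/350$, then

$$R+\gamma^2G\lesssim\frac{\gamma\Delta}{p\lambda K}+\frac{(1-p)\gamma^2\zeta^2}n+\Xi.$$

*Proof.* Define

$$\ell_i(x;z)=f_i(z)+\langle\nabla f_i(z),x-z\rangle+\frac{\|x-z\|^2}{2\gamma},\qquad V^k=\min_x\Big\{g(x)+\frac1N\sum_i\ell_i(x;z_i^k)\Big\}.$$

The minimizer is $\hat x^k=P(\bar v^k)$. Put $w^k=x^k-\hat x^k$, and let $W$ be the average of $\mathbb E\|w^k\|^2$. Smoothness gives $V^k\ge\inf F$, and strong convexity of the minimized function gives $V^0\le F(x^0)-\|w^0\|^2/(2\gamma)$. Hence $\|w^0\|^2\le2\gamma\Delta$.

For $i\in S_k$, write $\delta z$ and $\delta v$ for the increments of $z_i$ and $v_i$. Smoothness yields

$$\gamma\big[\ell_i(\hat x^k;z_i^{k+1})-\ell_i(\hat x^k;z_i^k)\big]\le-\langle\delta v,r_i^k-w^k\rangle+\tfrac58\|\delta z\|^2.$$

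If $\delta h$ is the increment of $\gamma\nabla f_i(z_i)$, then $\delta v=\delta z-\delta h$ and $\lambda r_i^k=\delta z+\delta h$. Therefore

$$\langle\delta v,r_i^k\rangle\ge\frac{15}{16\lambda}\|\delta z\|^2,\qquad\langle\delta v,w^k\rangle\le\frac5{16\lambda}\|\delta z\|^2+\frac{5\lambda}4\|w^k\|^2.$$

By Equation 2, the change in $\gamma\ell_i$ is at most $-\frac\lambda5\|r_i^k\|^2+\frac{5\lambda}4\|w^k\|^2$. Evaluating the function that defines $V^{k+1}$ at $\hat x^k$, taking expectations, and telescoping gives

$$R\le\frac{5\gamma\Delta}{p\lambda K}+\frac{25}4W.\tag{6}$$

We next bound the spread between clients. Let $\operatorname{sd}(u)=\|u-\bar u\|_N$, $h_i^k=\gamma\nabla f_i(z_i^k)$, and $s_k=\operatorname{sd}(y^k)$. Comparison with the gradients at $\bar z^k$ gives $\operatorname{sd}(h^k)\le\frac14\operatorname{sd}(z^k)+\gamma\zeta$. Since $z=y-h$ and $v=y-2h$,

$$\operatorname{sd}(h^k)\le\tfrac13s_k+\tfrac43\gamma\zeta,\qquad\operatorname{sd}(v^k)\le\tfrac53s_k+\tfrac83\gamma\zeta.$$

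Consequently, $\langle y^k-\bar y^k,r^k\rangle_N\le-s_k^2+s_k\operatorname{sd}(h^k)\le-\frac13s_k^2+\frac43\gamma^2\zeta^2$, and

$$\mathbb Es_{k+1}^2\le(1-\tfrac23p\lambda)\mathbb Es_k^2+\tfrac83p\lambda\gamma^2\zeta^2+p\lambda^2\mathbb E\|r^k\|_N^2.$$

As $s_0\le\gamma\zeta$, the average of $\mathbb Es_k^2$ is at most $4\gamma^2\zeta^2+\frac32\lambda R$. The average of $\mathbb E\operatorname{sd}(v^k)^2$ is thus at most $37\gamma^2\zeta^2+9\lambda R$.

Since $P$ is nonexpansive,

$$\|w^{k+1}\|\le\|\xi^k\|+\Big\|\frac1n\sum_{i\in S_k}v_i^k-\bar v^k\Big\|+\frac1n\sum_{i\in S_k}\|v_i^{k+1}-v_i^k\|.$$

The middle term has conditional second moment $\beta\operatorname{sd}(v^k)^2$, where $\beta=\frac{N-n}{n(N-1)}\le\min\{1,2(1-p)/n\}$. Using Equation 2 for the last term,

$$W\le\frac{2\gamma\Delta}K+3\Xi+111\beta\gamma^2\zeta^2+28\lambda R.\tag{7}$$

Because $\frac{25}4\cdot28\lambda\le\frac12$, Equations 6 and 7 bound both $R$ and $W$ as required. Nonexpansiveness also gives $\gamma\|\mathcal G_\gamma(x^k)\|\le\|w^k\|+\frac54\|r^k\|_N$, which bounds $G$. $\square$

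**Theorem 1.** Let Assumptions 1 and 2 hold, with $n<N$ and $\lambda\le1/350$. Then

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\mathcal G_\gamma(x^k)\|^2\lesssim\frac{\gamma\Delta+\nu^2}{\gamma^2p\lambda K}+\frac{(1-p)\zeta^2}n+\frac{\nu^2}{\gamma^2}\Big(\frac1n+\eta\Big),\tag{8}$$

where

$$\eta=\Big(\frac{(1+\kappa\nu)\lambda}{(1-p)^3}\Big)^{2/7}.$$

In particular, the compression floor is $O(\nu^2/(\gamma^2n))$ whenever $\lambda\le(1-p)^3n^{-7/2}/(1+\kappa\nu)$.

*Proof.* If $\eta\ge1$, use $\Xi\le4\nu^2$ in Lemma 4. Otherwise, take $T=\lceil1/(p(1-p)\eta)\rceil$. Then $1/(qT)\le\eta/2$ and $1+pT\le3/((1-p)\eta)$, so

$$(1+\kappa\nu)\lambda(1+pT)^3\le27\sqrt\eta.$$

In particular, $T\le27/(p\lambda)$. Moreover, $\frac1K\sum_{T\le k<K}\mathbb E\delta_k\le2\lambda(1+pT)^3\sqrt R$. Using $\|\xi^k\|\le2\nu$ for $k<T$ and Equation 5 afterwards, we obtain

$$\Xi\lesssim\frac{\nu^2}{p\lambda K}+\frac{\nu^2}n+\nu^2\eta+\nu\sqrt{\eta R}.$$

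Insert this into Lemma 4. Young's inequality absorbs the last term into $R$, at the cost of another multiple of $\nu^2\eta$. $\square$

### 4.3 The exact limit

Assumption 3 holds from now on in this section. For $|t|\le\tau$, let $Z(t)$ be the *stochastic rounding* of $t$. It has mean $t$ and takes values in $\{-\tau,\tau\}$ for sign messages, or in $\{0,\tau\operatorname{sign}t\}$ for threshold messages. With $P_j=\operatorname{prox}_{\gamma g_j}$, define $\Phi:\mathcal V^N\to\mathbb R^d$ by

$$\Phi_j(v)=\mathbb E\,P_j\Big(\frac1n\sum_{i\in S}Z_i(v_{ij})\Big),\tag{9}$$

where $S$ is a uniform $n$-element set and the roundings are independent.

The messages are bounded, so Equation 3 bounds all iterates. In this subsection, $O(\cdot)$ may depend on the problem, $x^0$, $N$, $n$, $\gamma$, and $\tau$, but not on $\lambda$, $\sigma$, $k$, or $T$.

**Lemma 5.** Each $\Phi_j$ is nondecreasing in every $v_{ij}$, and $\|\Phi(v)-\Phi(v')\|\le\|v-v'\|_N$. For $l=k-T$,

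$$\|\mathbb E_lx^{k+1}-\Phi(v^l)\|=O\big(T^{-1/2}+\lambda T^3/\sigma\big).\tag{10}$$

*Proof.* The law of $Z(t)$ is stochastically increasing in $t$. Under the monotone coupling, $\mathbb E|Z(t)-Z(t')|=|t-t'|$. Since $P_j$ is nondecreasing and nonexpansive, $\Phi_j$ is nondecreasing and $|\Phi_j(v)-\Phi_j(v')|\le\frac1N\sum_i|v_{ij}-v'_{ij}|$. This proves the first two claims.

Fix a coordinate $j$ and a client $i$, and put $t=v_{ij}^l$. By Equation 4, the partial sums of $\tilde c_{ij}(m)-t$ are bounded in absolute value by $3\tau$.

For threshold messages with $t\ge0$, at most one message is negative. Indeed, after any nonzero message the accumulator is at least $-\sigma$. It remains so, because the jittered argument is then at least $-2\sigma>-\tau$. The case $t<0$ is symmetric.

Thus, for either compressor, all but at most one message lie in a two-point set carrying the law of $Z(t)$. The counts of two values are determined by their total number and their sum. It follows that, for each $a\in\{-\tau,0,\tau\}$,

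$$\mathbf 1\{\tilde c_{ij}(m)=a\}-\Pr(Z(t)=a)=b(m+1)-b(m),\qquad|b(m)|\le5,$$

where $b$ is the sequence of partial sums of the left side.

Condition as in Lemma 3 and fix a pattern $(a_i)_{i\in A}$. In

$$\mathbb E\prod_{i\in A}\mathbf 1\{\tilde c_{ij}(M_i)=a_i\},$$

replace the indicators, one at a time, by the rounding probabilities. At step $i$, the other factors lie in $[0,1]$ and are functions of the other counts only. Summation by parts bounds the change by $5\|D_i\pi_T\|_1$. Every pattern therefore has probability within $10n/\sqrt{qT}$ of its probability under independent rounding.

There are at most $3^n$ patterns, and $P_j$ is bounded on $[-\tau,\tau]$. Averaging over $A$, the frozen messages produce a mean server output within $O(T^{-1/2})$ of $\Phi(v^l)$. By Lemma 2, the true and frozen messages differ with probability at most $n\kappa\delta_k=O(\lambda T^3/\sigma)$. $\square$

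**Theorem 2.** Let Assumptions 1 and 3 hold, with $n<N$. The map

$$H(x)=\Phi\big(\Pi(x-\gamma\nabla f_1(x)),\dots,\Pi(x-\gamma\nabla f_N(x))\big)$$

has a unique fixed point $x^\dagger$, which does not depend on $\lambda$ or $\sigma$. There is a constant $\Gamma$, independent of $\lambda,\sigma,k,K$, such that

$$\mathbb E\|z^k-x^\dagger\|_N^2\le\Gamma e^{-\lambda k/\Gamma}+\Gamma(\lambda/\sigma)^{2/7},\tag{11}$$

$$\mathbb E\Big\|\frac1K\sum_{k<K}x^k-x^\dagger\Big\|^2\le\frac\Gamma{\lambda K}+\Gamma(\lambda/\sigma)^{2/7}.\tag{12}$$

*Proof.* Each map $x\mapsto x-\gamma\nabla f_i(x)$ is a $(1-\gamma\mu)$-contraction. By Lemma 5, so is $H$. Hence $x^\dagger$ exists, is unique, and satisfies

$$\|x-x^\dagger\|\le\frac{\|x-H(x)\|}{\gamma\mu}\qquad\text{for all }x.\tag{13}$$

Let $y_i^\dagger=x^\dagger+\gamma\nabla f_i(x^\dagger)$. At any iterate, put $a_i=z_i-x^\dagger$ and $b_i=\gamma(\nabla f_i(z_i)-\nabla f_i(x^\dagger))$. Then $y-y^\dagger=a+b$ and $\|\Phi(v)-x^\dagger\|\le\|a-b\|_N$, so

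$$\begin{aligned}
\langle y-y^\dagger,\Phi(v)-z\rangle_N&\le\|a+b\|_N\|a-b\|_N-\langle a+b,a\rangle_N\\
&\le\|b\|_N^2-\langle a,b\rangle_N\\
&\le-\tfrac34\gamma\mu\|a\|_N^2\le-\tfrac25\gamma\mu\|y-y^\dagger\|_N^2.
\end{aligned}\tag{14}$$

The last line uses cocoercivity, strong convexity, and $\gamma L\le1/4$.

Set $\epsilon=(\lambda/\sigma)^{1/7}$. By boundedness we may assume $\epsilon\le1$. With $T=\lceil\epsilon^{-2}\rceil$, the error in Equation 10 is $O(\epsilon)$, and $\lambda T=O(\epsilon^2)$. For $E_k=\mathbb E\|y^k-y^\dagger\|_N^2$, Algorithm 1 gives

$$E_{k+1}=E_k+2p\lambda\,\mathbb E\langle y^k-y^\dagger,x^k-z^k\rangle_N+O(\lambda^2).$$

For $k>T$, put $l=k-1-T$. Replacing $(y^k,z^k)$ by $(y^l,z^l)$ changes the inner product by $O(\lambda T)$. By Equations 10 and 14, its expectation is therefore at most

$$-\tfrac25\gamma\mu E_l+O\big(\epsilon\sqrt{E_l}+\lambda T\big)\le-\tfrac15\gamma\mu E_k+O(\epsilon^2).$$

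Here we used Young's inequality and $|E_k-E_l|=O(\lambda T)$. Thus

$$E_{k+1}\le(1-\tfrac25p\gamma\mu\lambda)E_k+O(\lambda\epsilon^2).$$

Since $E_k$ and $\lambda T$ are bounded and $\|a\|_N\le\|a+b\|_N$, Equation 11 follows.

For Equation 12, boundedness covers $\lambda K<1$. Otherwise, average the identity

$$x^k=\frac1n\sum_{i\in S_k}z_i^k+\frac{\bar y^{k+1}-\bar y^k}{p\lambda}.$$

The second term telescopes, and Jensen's inequality with Equation 11 bounds the first. $\square$

We now identify the problem that $x^\dagger$ solves. Call $x$ *unclipped* if $x-\gamma\nabla f_i(x)\in\mathcal V$ for all $i$.

**Corollary 1.** Consider sign messages. Let

$$B_j(t)=\sum_{m=0}^n\binom nm\Big(\frac{\tau+t}{2\tau}\Big)^m\Big(\frac{\tau-t}{2\tau}\Big)^{n-m}P_j\Big(\frac{2m-n}n\tau\Big)$$

be the Bernstein polynomial of $P_j$ on $[-\tau,\tau]$, continued outside this interval by its tangent lines. There is a separable convex function $g^{(n)}$ with $\operatorname{prox}_{\gamma g^{(n)}}=(B_1,\dots,B_d)$. If the minimizer $x^{(n)}$ of $f+g^{(n)}$ is unclipped, then

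$$\|x^\dagger-x^{(n)}\|\le\frac{\tau\sqrt d\,(n-1)}{\gamma\mu N}.$$

If the clients are also identical, then $x^\dagger=x^{(n)}$.

*Proof.* The value $B_j(t)$ is $\Phi_j$ at a constant tuple, so $B_j$ is nondecreasing and nonexpansive. Every such map on $\mathbb R$ is the proximal operator of a proper closed convex function (Combettes and Pesquet, 2007).

If Equation 9 used sampling with replacement, the rounded messages would be independent signs with mean $\bar v_j$, giving $B_j(\bar v_j)$. Couple the two sampling schemes by redrawing any index already selected. The expected number of redraws is $n(n-1)/(2N)$, and each changes the average by at most $2\tau/n$. Hence $|\Phi_j(v)-B_j(\bar v_j)|\le\tau(n-1)/N$, and the difference vanishes for constant tuples. Apply Equation 13 at $x^{(n)}$. $\square$

For $n\le2$ and even $g_j$, we get $B_j(t)=tP_j(\tau)/\tau$. If $P_j(\tau)>0$, this is the proximal operator of a ridge penalty, whatever the shape of $g_j$. For example, take $f_i(x)=\frac12(x-b)^2$, $g(x)=|x|$, $\gamma=1/4$, $\tau=1$, and $|b|\le1$. The true minimizer is $0$, whereas $x^\dagger=3b/7$.

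**Corollary 2.** Consider threshold messages and $g=\alpha\|\cdot\|_1$, with $0<n\gamma\alpha<\tau$. Let $x_\rho$ minimize

$$f(x)+\frac\rho2\|x\|^2,\qquad\rho=\frac{n\alpha}{\tau-n\gamma\alpha}.$$

If $\Lambda=\max_i\|x_\rho-\gamma\nabla f_i(x_\rho)\|_\infty\le\tau$, then

$$\|x^\dagger-x_\rho\|\le\frac{\alpha\sqrt d}\mu\binom n2\frac{\Lambda^2}{\tau^2}.\tag{15}$$

Furthermore, replace every $f_i$ by $f_i-\langle b,\cdot\rangle$. For almost every $b\in\mathbb R^d$, if $x^\dagger$ is unclipped, then none of its coordinates is zero.

*Proof.* Put $\theta=n\gamma\alpha/\tau$ and $J=\tau^{-1}\sum_{i\in S}Z_i(v_{ij})$. Since $J$ is an integer and $\theta<1$, we have $P_j(\tau J/n)=\tau J/n-\gamma\alpha\operatorname{sign}J$, with $\operatorname{sign}0=0$. Consequently,

$$\Phi_j(v)=(1-\theta)\bar v_j+\gamma\alpha\,\mathbb E(J-\operatorname{sign}J).\tag{16}$$

The quantity $|J-\operatorname{sign}J|$ is at most the number of pairs of nonzero messages. When all $|v_{ij}|\le\Lambda$, this number has mean at most $\binom n2\Lambda^2/\tau^2$. Since $x_\rho=(1-\theta)(x_\rho-\gamma\nabla f(x_\rho))$, Equation 13 gives Equation 15.

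Now let $x,x'$ be unclipped fixed points for $b,b'$, with inputs $v,v'$. Put $t=\gamma(b_j-b_j')-\|x-x'\|$. Then $v_{ij}-v'_{ij}\ge t$ for all $i$. The function $J-\operatorname{sign}J$ is nondecreasing on the integers, so for $t\ge0$ Equation 16 gives $x_j-x_j'\ge(1-\theta)t$. By symmetry,

$$\gamma|b_j-b_j'|\le\big(1+(1-\theta)^{-1}\big)\|x-x'\|.$$

Thus $b$ is a Lipschitz function of the unclipped fixed point. It maps the fixed points lying in coordinate hyperplanes to a null set. $\square$

For $n=1$, the limit in Equation 15 is exactly the ridge solution. For any fixed $n$, increasing $\tau$ makes the messages sparser. The ridge weight then has order $1/\tau$, while the remainder has order at most $1/\tau^2$.

## 5 Examples

The following examples test the hypotheses of Theorem 1. In all of them, the clients are identical and strongly convex, $\gamma L=1/4$, $x^0=0$, $\lambda\le1/2$, and $\nu$ is bounded by an absolute constant. Let $G_\infty$ be the lower limit of the left side of Equation 8 as $K\to\infty$.

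**Proposition 1.**

(a) With jittered sign messages and any $n<N$, there is a problem with $\liminf_{\lambda\to0}G_\infty\ge L^2/(12n)$.

(b) With the same compressor and $n=N$, there is a problem with $G_\infty\ge L^2/144$ for every $N$ and $\lambda$.

(c) There are a deterministic absolute compressor and a problem with $G_\infty=L^2$ for every $\lambda$ and every $n\ge2N/3$.

*Proof.* For (a) and (b), take $d=1$, $\tau=1$, $0<\sigma<1/48$, and $f_i(x)=\frac L2(x-b)^2$ with $0\le b\le1/12$. Let $g$ be the indicator of $[0,\infty)$. A sampled client updates

$$z_i\leftarrow z_i+\tfrac45\lambda(x-z_i),\qquad v_i=\tfrac34z_i+\tfrac b4.$$

Hence $x^k,z_i^k\in[0,1]$, no clipping occurs, and $\mathcal G_\gamma(x^k)=L(x^k-b)$.

(a) Set $b=0$, and let $J$ be a sum of $n$ independent fair signs. Since $x^\dagger\ge0$, monotonicity and Hölder's inequality give

$$x^\dagger\ge\Phi(0)=\frac{\mathbb E|J|}{2n}\ge\frac{(\mathbb EJ^2)^{3/2}}{2n(\mathbb EJ^4)^{1/2}}\ge\frac1{\sqrt{12n}}.$$

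Equation 12 and Jensen's inequality prove the claim.

(b) Set $b=1/12$. All clients have the same input $v^{k+1}\in[1/48,37/48]$. Since the messages are odd integers, the arguments $e_i^k+v^{k+1}$ share a residue $\phi_k$ modulo $2$, and $\phi_{k+1}=\phi_k+v^{k+2}-1$.

Call round $k$ a *tie* if $\phi_k$ is within $\sigma$ of $2\mathbb Z$. The sum of one or two consecutive increments is at distance at least $1/24>2\sigma$ from $2\mathbb Z$. Ties are therefore at least three rounds apart.

If round $k-1$ is not a tie, the accumulators $e_i^k\in[-1-\sigma,1+\sigma]$ lie in $(-1,1)$ and are congruent, so they are equal. If round $k$ is not a tie either, all its messages agree. Thus the mean message satisfies $|\bar c^{k+1}|=1$ in asymptotically at least one third of the rounds.

Now $x^{k+1}=\frac12(|\bar c^{k+1}|+\bar c^{k+1})$, and telescoping gives $\sum_{k<K}\bar c^{k+1}\ge-1-\sigma$. The time average of $x^k$ has lower limit at least $1/6=b+1/12$. Jensen's inequality proves the claim.

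(c) Take $d=2$, $f_i(x)=\frac L2\|x\|^2$, and let $g$ be the indicator of $[-1,1]\times\{0\}$. Let $t(u)\in[-1,1)$ be the residue of $u_1$ modulo $2$. Put $s(a)=1$ for $a\ge0$ and $s(a)=-1$ otherwise, and define

$$C(u)=u-\big(2s(t(u)-u_2),\ t(u)\big).$$

Its error is at most $\sqrt5$ everywhere. Along the run, $|z_{i1}^k|<1$ and $v_i^k=(\frac34z_{i1}^k,0)$. By induction, $e_{i1}^k\in\{0,\pm2\}$ and $e_{i2}^k=v_{i1}^k$. A sampled client therefore sets $e_{i1}^{k+1}=2s(x_1^k-z_{i1}^k)$.

We claim that $x_1^k=(-1)^k$ for $k\ge1$. In round $0$, the sampled clients store $e_{i1}^1=2$ and send first coordinate $-2$, so $x_1^1=-1$. If the claim holds through $k$, then

$$-x_1^kc_{i1}^{k+1}=2-x_1^ke_{i1}^k-x_1^kv_{i1}^{k+1}.$$

This is at least $3$ for $i\in S_k\cap S_{k-1}$ and at least $-1$ for the other sampled clients. The intersection has at least $2n-N\ge n/2$ members, so the average is at least $1$. Thus $x_1^{k+1}=-x_1^k$, and $\|\mathcal G_\gamma(x^k)\|=L$ for all $k\ge1$. $\square$

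In (a) and (b), the error is a bias of the time-averaged model, so averaging the iterates does not remove it. Part (b) also shows that the jitter alone does not produce the factor $1/n$. With the same problem and compressor, Theorem 1 gives that factor for small $\lambda$ as soon as $n=N-1$.

## 6 Discussion

Partial participation makes accumulators stale, but it also makes their ages random. At a nonlinear server this randomness is useful, because it converts cancellation over time into cancellation across clients. Some bias remains, and the corollaries show that the limit can lose the sparsity that the regularizer was chosen to create. When the exact minimizer is required, a method with server state, such as that of Gao et al. (2025), is preferable.

The results have several limits. They concern small relaxation parameters, and we do not claim that the exponent $2/7$ or the resulting condition on $\lambda$ is optimal. The jitter may tend to zero provided that $\lambda/\sigma\to0$. Proposition 1(c) rules out dropping it in general, but uses an artificial compressor, and we do not know whether the usual sign rule needs it. Finally, Theorem 1 covers jittered Top-$k$, whereas Theorem 2 does not identify its limit.

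## 7 Conclusion

With small relaxation and an arbitrarily small jitter, random partial participation decouples the compression errors of EF-Feddr. The compression floor then has the sharp order $\nu^2/n$, compared with $\nu^2$ under full participation. For sign and threshold messages, the local models and the time-averaged server model approach the fixed point given by independent stochastic rounding. This point corresponds to a Bernstein-smoothed proximal operator for sign messages, and to a ridge penalty in place of the lasso for sparse threshold messages.
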